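# Root-n Estimability Implies the Bernstein–von Mises Theorem Almost Everywhere for Log-Concave Priors

Claude

*Autonomous unpublished manuscript*

A signal is observed in Gaussian white noise, or a sample is drawn from a positive continuous density on a cube. The signal or the log density is given an arbitrary log-concave prior, for instance a Gaussian one, and $\psi$ is an arbitrary real Borel functional. It is shown that, apart from a set of prior probability zero, wherever a given estimator of $\psi$ is $\sqrt n$-consistent, the posterior median is asymptotically linear and the posterior is asymptotically normal with the same variance. Where this variance is positive, the approximation holds in total variation and the frequentist coverage of quantile credible intervals tends to the nominal level. No differentiability of $\psi$ and no contraction rate is assumed. The parameters in question are characterized by a Lipschitz condition in Hellinger distance. The results extend to equispaced regression with Gaussian errors when the prior paths are Hölder of order above $1/2$. For a prior that is not log-concave, coverage can have lower limit zero almost surely even though a uniformly asymptotically normal estimator exists.

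*AMS subject classifications.* Primary 62G20, 62F15; secondary 62G15, 60G09.

*Key words and phrases.* Bayesian inference, coverage probability, log-concave measure, semiparametric efficiency, jackknife.

## 1. Introduction

We study Bayesian inference for a real functional $\psi(\theta)$ from i.i.d. observations $X_1,\dots,X_n$ with law $P_\theta$, where $\theta$ lies in a separable Banach space $\Theta$. In the *white noise model*, $\Theta=L_2[0,1]$ and

$$X_i=\theta+Z_i, \tag{1.1}$$

where the $Z_i$ are standard Gaussian white noises. This amounts to observing $\theta$ in white noise of level $n^{-1/2}$. In the *density model*, $\Theta$ is the space of continuous functions on $[0,1]^d$ with integral zero, under the supremum norm, and $X_i$ has density

$$p_\theta(x)=e^{\theta(x)}\Big/\int e^{\theta}. \tag{1.2}$$

A Borel probability measure $\Pi$ on $\Theta$ is *log-concave* if

$$\Pi\big((1-r)K+rK'\big)\ge \Pi(K)^{1-r}\Pi(K')^{r} \tag{1.3}$$

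for all compact $K,K'$ and $0<r<1$ [Borell (1974)]. Gaussian priors are log-concave, as are random series with independent uniform or Laplace coefficients. The property is preserved by continuous linear maps and by conditioning on convex sets.

Cox (1993) asked whether posterior probability regions are large sample confidence regions at almost every function generated by the prior. For $L_2$ balls in regression with Gaussian smoothing priors he found that the coverage probability has lower limit zero almost surely. The cause is a law of the iterated logarithm for the bias. Freedman (1999) obtained similar conclusions in a sequence model. We show that Cox's question has a positive answer wherever a real functional can be estimated at the parametric rate, and no faster.

Let $h(P,Q)=\|\sqrt{dP}-\sqrt{dQ}\|_2$ be the Hellinger distance. Call a Borel set $A\subseteq\Theta$ a *Lipschitz set* if, for some $L$,

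$$|\psi(\theta)-\psi(\theta')|\le L\,h(P_\theta,P_{\theta'}),\qquad \theta,\theta'\in A .$$

Let $S$ be a countable union of Lipschitz sets with the largest possible prior probability. It is unique up to null sets.

Suppose that $\Pi$ is log-concave and $\psi$ is Borel, and let $\hat\psi_n$ be a posterior median. We prove that for almost every $\theta\in S$ there is a function $g_\theta$, with mean zero and finite variance $V(\theta)$, such that

$$\sqrt n\,\big(\hat\psi_n-\psi(\theta)\big)=n^{-1/2}\sum_{i=1}^n g_\theta(X_i)+o_{P_\theta}(1), \tag{1.4}$$

$$\mathscr L\big(\sqrt n\,(\psi-\hat\psi_n)\mid X_1,\dots,X_n\big)\to N\big(0,V(\theta)\big),\qquad P_\theta\text{-a.s.} \tag{1.5}$$

If $V(\theta)>0$, then (1.5) holds in total variation, and the equal-tailed 95% posterior interval $C_n$ satisfies

$$\lim_{n\to\infty}P_\theta\big[\psi(\theta)\in C_n\big]=0.95 .$$

Conversely, any sequence of estimators fails to be $\sqrt n$-consistent at almost every $\theta\notin S$. Thus, up to a null set, the Bernstein–von Mises theorem holds wherever it possibly could.

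Bernstein–von Mises theorems for functionals have been proved by Knapik, van der Vaart and van Zanten (2011), Bickel and Kleijn (2012), Castillo (2012), Rivoirard and Rousseau (2012), Castillo and Nickl (2013), Castillo and Rousseau (2015) and Rosa (2026), among others. The present result differs from these in the following respects.

1. They treat a specified true parameter, under conditions that relate it to the prior. We impose no such conditions, but discard a null set, as Cox and Doob (1949) do. Failures at particular parameters occur even for Gaussian priors and linear functionals; see Knapik, van der Vaart and van Zanten (2011).
2. They start from a functional that is linear or has an expansion with a controlled remainder. Here $\psi$ is only measurable, and the existence of an influence function is a conclusion.
3. We do not assume that any good estimator exists. For $\int p_\theta^2$ there is no uniformly $\sqrt n$-consistent estimator below smoothness $1/4$ [Bickel and Ritov (1988); see also Ritov and Bickel (1990)]. For $\int|\theta|$ in (1.1) there is none at any finite smoothness [Lepski, Nemirovski and Spokoiny (1999)]. Yet $S=\Theta$ for both functionals, however rough the prior.

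The Hellinger modulus of continuity governs minimax rates for linear functionals over convex models [Donoho and Liu (1991)], and the examples in point 3 show that it does not do so for nonlinear functionals. Our result says that it does decide $\sqrt n$-estimability almost everywhere, for every functional. In other directions, Fortini and Petrone (2023) derive almost sure posterior normality of probabilities from conditions on the predictive updates, and Brunel (2026) treats log-concave posteriors in finite dimensions.

The main difficulty is to pass from a statement on average over the prior to one at almost every fixed $\theta$, along all sample sizes. An iterated logarithm can intervene at this step, as Section 5 shows. We exclude it by proving that the jackknife bias corrections of the posterior mean are square summable with weights $n^2$ (Lemma 2.4).

Section 2 develops the theory for an exchangeable sequence satisfying a single variance inequality. Section 3 verifies that inequality for log-concave priors, proves the main theorem and identifies $g_\theta$ for differentiable functionals. Section 4 treats the discrete time regression model, and Section 5 gives the counterexample.

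## 2. The abstract exchangeable model

Let $P$ be a random probability measure on a standard Borel space, and given $P$ let $X_0,X_1,X_2,\dots$ be i.i.d. with law $P$. The variable $X_0$ is auxiliary, and $\mathscr F_n=\sigma(X_1,\dots,X_n)$. We write $E$ for the joint expectation and $E_P$ for expectation given $P$. The symbols $E_n$, $\operatorname{Var}_n$ and $\operatorname{Cov}_n$ denote moments given $\mathscr F_n$. The posterior is $\Pi_n$, the predictive distribution is $\bar P_n=E_nP$, the empirical distribution is $\mathbb P_n$, and $\mathbb G_n=\sqrt n(\mathbb P_n-P)$.

Since $P$ is $\mathscr F_\infty$-measurable, martingale convergence applied to $|a-c|$ for rational $c$ gives

$$\int|a(Q)-a(P)|\,\Pi_n(dQ)\to0\quad\text{a.s.} \tag{2.1}$$

for every integrable $a$. Fix a countable class $\mathscr C$ of bounded functions that is dense in $L_2(Q)$ for every probability measure $Q$. The rational simple functions over a countable generating algebra will do.

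Throughout this section we assume that, for every bounded $f$ and every $n\ge1$,

$$n\operatorname{Var}_n(Pf)\le E_n\big[Pf^2-(Pf)^2\big]\quad\text{a.s.} \tag{2.2}$$

Adding $\operatorname{Var}_n(Pf)$ to both sides gives

$$(n+1)\operatorname{Var}_n(Pf)\le \bar P_nf^2, \tag{2.3}$$

which is also true for $n=0$. By approximation from $\mathscr C$, almost surely both inequalities hold for all $f\in L_2(\bar P_n)$ at once. Hence $f$ may depend on $X_1,\dots,X_n$.

Let $\mathscr D$ be the vector space of bounded measurable functionals $\psi(P)$ for which $\sup_n n\operatorname{Var}_n\psi$ is a.s. bounded by a constant. It contains $Pf$ for bounded $f$. For bounded $\psi$, let $u_n=u_n(X_1,\dots,X_n)$ be a bounded symmetric version of $E_n\psi$, and put

$$D_n(x)=(n+1)\big[u_{n+1}(X_1,\dots,X_n,x)-u_n\big].$$

Then

$$\bar P_nD_n=0,\qquad \bar P_n(D_nf)=(n+1)\operatorname{Cov}_n(\psi,Pf). \tag{2.4}$$

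**Lemma 2.1.** *For bounded $\psi$,*

$$\bar P_nD_n^2\le(n+1)\operatorname{Var}_n\psi, \tag{2.5}$$

*and $n\operatorname{Var}_n\psi$ is a submartingale.*

**Proof.** Take $f=D_n$ in (2.4) and apply the Cauchy–Schwarz inequality and (2.3). This gives (2.5). Consequently

$$E_n\operatorname{Var}_{n+1}\psi=\operatorname{Var}_n\psi-\frac{\bar P_nD_n^2}{(n+1)^2}\ge\frac n{n+1}\operatorname{Var}_n\psi .\qquad\square$$

In particular, if $T_N$ is any estimator based on $N\ge n$ observations, then

$$n\operatorname{Var}_n\psi\le N\,E_n(T_N-\psi)^2 . \tag{2.6}$$

**Lemma 2.2.** *Let $Q_1,Q_2,\dots$ be probability measures, $c_1,c_2,\dots$ a bounded sequence and $L\ge0$. Then*

$$\psi(P)=\inf_i\{c_i+L\,h(P,Q_i)\}$$

*belongs to $\mathscr D$, and $n\operatorname{Var}_n\psi\le L^2/4$.*

**Proof.** Let $A_1,\dots,A_k$ be a partition of the sample space, let $\varepsilon>0$, and let $F$ be smooth on $\mathbb R^k$ with $|\nabla F|\le L$. Put

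$$\varphi(P)=F\big(\sqrt{P(A_1)+\varepsilon},\dots,\sqrt{P(A_k)+\varepsilon}\big).$$

Let $T_N$ be $\varphi$ evaluated at the empirical distribution of $X_{n+1},\dots,X_N$. By Taylor's formula, uniformly in $P$,

$$N\,E_P(T_N-\varphi)^2\le\sum_j\frac{P(A_j)(\partial_jF)^2}{4(P(A_j)+\varepsilon)}+o(1)\le\frac{L^2}4+o(1).$$

So $n\operatorname{Var}_n\varphi\le L^2/4$ by (2.6).

This bound is preserved under bounded pointwise limits. It therefore holds for $\varepsilon=0$ and every $L$-Lipschitz $F$. In particular it holds for $\min_{i\le j}\{c_i+L\,h_\pi(P,Q_i)\}$, where $h_\pi$ is the Hellinger distance between the restrictions to a finite partition $\pi$. Along an increasing generating sequence of partitions, $h_\pi\to h$. Take this limit and then let $j\to\infty$. $\square$

For $\psi\in\mathscr D$, the bounded submartingale $n\operatorname{Var}_n\psi$ converges a.s. Its limit is invariant under finite permutations of the observations, so it is a function $V(P)$. By polarization, $n\operatorname{Cov}_n(\psi,Pf)$ also converges a.s. to a function $V_f(P)$ for every bounded $f$.

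For fixed $P$ we use the Hoeffding decomposition [van der Vaart (1998), Chapters 11 and 12]

$$u_n-\psi(P)=b_n+\mathbb P_ng_n+r_n . \tag{2.7}$$

Here $b_n=E_Pu_n-\psi(P)$ is the bias, $r_n$ is the sum of the components of order at least two, and

$$g_{n+1}(x)=E_P\big[D_n(x)-PD_n\big]. \tag{2.8}$$

All three terms depend on $P$.

**Theorem 2.3.** *Assume (2.2) and let $\psi\in\mathscr D$. There is a jointly measurable function $g=g_P(x)$, with $Pg=0$ and $Pg^2=V(P)$ a.s., such that the following hold.*

(a) $E\big[\sqrt n(u_n-\psi)-\mathbb G_ng\big]^2\to0$.

(b) *Almost surely, the posterior law of $\sqrt n(\psi-u_n)$ converges weakly to $N(0,V(P))$. The convergence is in total variation when $V(P)>0$.*

(c) *For almost every $P$ such that*

$$\limsup_n Pg_n^2\le V(P), \tag{2.9}$$

*we have*

$$E_P\big[\sqrt n(u_n-\psi(P))-\mathbb G_ng\big]^2\to0 . \tag{2.10}$$

Part (c) depends on the next lemma. Let $u_{n-1}^{(i)}$ be the posterior mean computed from $X_1,\dots,X_n$ with $X_i$ deleted, and put

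$$J_n=\frac1n\sum_{i=1}^nu_{n-1}^{(i)}-u_n .$$

**Lemma 2.4.** *For $\psi\in\mathscr D$,*

$$\sum_{n\ge2}n(n-1)\,EJ_n^2\le EV .$$

**Remarks.** Lemmas 2.1 and 2.4 adapt the local-to-global method for high-dimensional expanders [Kaufman and Oppenheim (2020), Alev and Lau (2020); see also Chen and Eldan (2022)], with (2.3) as the local spectral bound. Lemma 2.4 was suggested by the Bochner identities of Klartag and Putterman (2021) for Gaussian convolutions in $\mathbb R^d$. The construction of $g$ as a weak limit resembles that of gradients in Cheeger (1999). The idea of deducing normality from near equality in a Poincaré inequality goes back to Borovkov and Utev (1984).

**Proof of Lemma 2.4.** Put $a_n=E(u_n-u_{n-1})^2$. Fix $n\ge2$, and let $y=u_n-u_{n-2}$ and $\delta=D_{n-2}/(n-1)$. Then

$$u_n-u^{(n)}_{n-1}=y-\delta(X_{n-1}),\qquad u_n-u^{(n-1)}_{n-1}=y-\delta(X_n).$$

The martingale property and exchangeability give

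$$Ey^2=a_n+a_{n-1},\qquad E[y\,\delta(X_{n-1})]=E[y\,\delta(X_n)]=a_{n-1}.$$

Since $\bar P_{n-2}\delta=0$, (2.3) gives

$$E[\delta(X_{n-1})\delta(X_n)]=E\operatorname{Var}_{n-2}(P\delta)\le\frac{a_{n-1}}{n-1}.$$

Expanding $J_n^2$ into diagonal and off-diagonal terms, we obtain

$$EJ_n^2\le\frac{a_n}n+\frac{n-1}n\Big(a_n-a_{n-1}+\frac{a_{n-1}}{n-1}\Big)=a_n-\frac{n-2}n\,a_{n-1}.$$

Thus

$$n(n-1)EJ_n^2\le n(n-1)a_n-(n-1)(n-2)a_{n-1}.$$

The right side telescopes. By Lemma 2.1, $n(n-1)a_n\le(n-1)E\operatorname{Var}_{n-1}\psi\le EV$. $\square$

**Proof of Theorem 2.3.** We first construct $g$. By (2.5), the variables $D_n(X_0)$ are bounded in $L_2$. If $f$ is bounded and $\xi$ is bounded and $\mathscr F_k$-measurable, then (2.4) gives

$$E[\xi f(X_0)D_n(X_0)]\to E[\xi V_f].$$

Such products $\xi f(X_0)$ span a dense subspace. So $D_n(X_0)$ converges weakly in $L_2$ to a variable $D$ with $E[Df(X_0)\mid\mathscr F_\infty]=V_f(P)$. Define $g_P(X_0)=E[D\mid P,X_0]$. Then

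$$P(gf)=V_f(P)\quad\text{a.s.} \tag{2.11}$$

Taking $f=1$ shows that $Pg=0$. By (2.8), $g_n(X_0)\to g(X_0)$ weakly in $L_2$. By Cauchy–Schwarz and (2.2), $V_f^2\le V\cdot Pf^2$ for all $f\in\mathscr C$, so $Pg^2\le V$.

For the reverse inequality, put $\varphi_m(P)=E_Pu_m$. Then $\varphi_m\to\psi$ in $L_2$. By Mazur's theorem there are finite convex combinations $\bar g=\sum\lambda_mg_m$, with all indices tending to infinity, for which $EP(\bar g-g)^2\to0$. The corresponding combinations $\bar\varphi=\sum\lambda_m\varphi_m$ tend to $\psi$ in $L_2$.

For one such combination, estimate $\bar\varphi$ by the same combination $T_N$ of the $U$-statistics with kernels $u_m$. As $N\to\infty$, $N E_P(T_N-\bar\varphi)^2\to P\bar g^2$ boundedly. Hence $nE\operatorname{Var}_n\bar\varphi\le EP\bar g^2$ by (2.6). Pass to the limit along the combinations, and then let $n\to\infty$. We get $EV\le EPg^2$, and therefore $Pg^2=V$ a.s.

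The expectation in (a) equals

$$nE\operatorname{Var}_n\psi-2EP(g_ng)+EPg^2,$$

which tends to $EV-2EV+EV=0$. This proves (a).

Turning to (b), let $\chi\in C^1(\mathbb R)$. The variables $(\mathbb G_ng)^2$ are uniformly integrable, since they converge in law to a variable with the same mean. So (a) and the mean value theorem give

$$\sqrt N\,[\chi(u_N)-\chi(\psi)]-\chi'(\psi)\,\mathbb G_Ng\to0\quad\text{in }L_2 .$$

For fixed $n$, $E[(\mathbb G_Ng)^2\mid P,\mathscr F_n]\to V$ in $L_1$. Applying (2.6) to $\chi(\psi)$ with $T_N=\chi(u_N)$, we find

$$n\operatorname{Var}_n\chi(\psi)\le E_n\big[\chi'(\psi)^2V\big].$$

Because $\psi$ is bounded and $C^1$ of a compact interval is separable, almost surely this holds for all $\chi$ at once. With $F=\sqrt n(\psi-u_n)$, the quadratic form

$$q(\chi)=E_n[\chi'(F)^2V]-\operatorname{Var}_n\chi(F)$$

is therefore nonnegative. Its value at the identity function is $E_nV-n\operatorname{Var}_n\psi$, which tends to zero a.s. The Cauchy–Schwarz inequality for $q$ gives

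$$\sup_{|\chi'|\le1}\big|E_n[\chi'(F)V-F\chi(F)]\big|\le(E_nV-n\operatorname{Var}_n\psi)^{1/2}(E_nV)^{1/2}\to0 .$$

By (2.1), the supremum still tends to zero when $V$ is replaced by its value $v$ at the true $P$. If $v>0$, Stein's bound [Chen, Goldstein and Shao (2011), Lemma 2.4] states that the total variation distance from the law of $F$ to $N(0,v)$ is at most

$$\frac2v\sup_{|\chi'|\le1}\big|E_n[v\chi'(F)-F\chi(F)]\big| .$$

If $v=0$, then $E_nF^2\to0$. This proves (b).

For (c), put $j_n^2=E_PJ_n^2$. By Lemma 2.4, for almost every $P$,

$$\sum_n n^2j_n^2<\infty . \tag{2.12}$$

Let $\|\cdot\|$ be the $L_2$ norm given $P$. Average (2.7) at sample size $n-1$ over the $n$ deletions:

$$u_n-\psi(P)+J_n=b_{n-1}+\mathbb P_ng_{n-1}+\bar r_{n-1}.$$

A Hoeffding component of order $k$ is a $U$-statistic with a degenerate kernel. Averaging preserves the kernel and multiplies the variance by $\binom{n-1}k/\binom nk=(n-k)/n$. Hence $\bar r_{n-1}$ has only components of order at least two, and $\|\bar r_{n-1}\|^2\le\frac{n-2}n\|r_{n-1}\|^2$. By orthogonality,

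$$(b_n-b_{n-1})^2+n^{-1}P(g_n-g_{n-1})^2+\|r_n-\bar r_{n-1}\|^2=j_n^2 . \tag{2.13}$$

The first term shows that $b_n$ converges for almost every $P$. The limit is zero because $Eb_n^2\to0$. Thus

$$|b_n|\le\sum_{m>n}j_m\le n^{-1/2}\Big(\sum_{m>n}m^2j_m^2\Big)^{1/2}=o(n^{-1/2}).$$

The third term gives

$$\sqrt{n(n-1)}\,\|r_n\|\le\sqrt{(n-1)(n-2)}\,\|r_{n-1}\|+nj_n .$$

So $\sqrt{n(n-1)}\,\|r_n\|\le\sum_{m\le n}mj_m$, which is $o(n^{1/2})$ by (2.12). That is, $\|r_n\|=o(n^{-1/2})$.

It remains to show that $g_n\to g$ in $L_2(P)$. The second term of (2.13) and Cauchy–Schwarz give

$$\max_{2^k\le n\le2^{k+1}}P(g_n-g_{2^k})^2\le\sum_{m>2^k}m^2j_m^2\to0 . \tag{2.14}$$

For $f\in\mathscr C$, (2.8) and (2.4) give

$$P(g_{n+1}f)=E_P\big[(n+1)\operatorname{Cov}_n(\psi,Pf)\big]+E_P\big[(P-\bar P_n)(D_nf)-Pf\cdot(P-\bar P_n)D_n\big].$$

The first term tends to $P(gf)$ for almost every $P$, by (2.11) and bounded convergence. The second has mean square $O(1/n)$ by (2.3) and (2.5), so it tends to zero a.s. along $n+1=2^k$. In view of (2.14), for almost every $P$ we have $P(g_nf)\to P(gf)$ for all $f\in\mathscr C$, along the full sequence.

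Under (2.9) the $g_n$ are bounded in $L_2(P)$, so they converge weakly to $g$. As $\limsup Pg_n^2\le Pg^2$, they converge in norm. $\square$

## 3. Continuous time and density estimation

We return to (1.1) and (1.2). In the first model we use coordinates in an orthonormal basis, let $\nu$ be the law of the noise, and write $\theta(x)=\sum_j\theta_jx_j$. In the second, $\nu$ is Lebesgue measure. In both cases

$$\frac{dP_\theta}{d\nu}(x)=e^{\theta(x)}\Big/\int e^{\theta}\,d\nu .$$

The map $\theta\mapsto P_\theta$ is a Borel injection, so Borel functions of $\theta$ may be regarded as functions of $P_\theta$. We allow a somewhat larger class of priors than in the Introduction:

$$\Pi\ll\sum_{i\ge1}2^{-i}\mu_i\quad\text{for some log-concave probability measures }\mu_i . \tag{3.1}$$

This includes discrete hyperpriors, and arbitrary reweightings of a log-concave prior. The set $S$ is defined as before.

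**Theorem 3.1.** *Consider model (1.1) or (1.2), a prior satisfying (3.1) and a Borel function $\psi:\Theta\to\mathbb R$.*

(a) *For almost every $\theta\in S$ there is a function $g_\theta$ with $P_\theta g_\theta=0$ and $V(\theta)=P_\theta g_\theta^2<\infty$ such that (1.4) and (1.5) hold. The convergence in (1.5) is in total variation if $V(\theta)>0$, and weak otherwise.*

(b) *For any estimators $T_n$, for almost every $\theta\notin S$ and all $c>0$,*

$$\liminf_nP_\theta\big[\sqrt n\,|T_n-\psi(\theta)|\le c\big]\le\tfrac12 .$$

(c) *For any estimators $T_n$, for almost every $\theta\in S$ and all $c>0$,*

$$\liminf_nP_\theta\big[\sqrt n\,|T_n-\psi(\theta)|\le c\big]\le N\big(0,V(\theta)\big)[-c,c].$$

**Remarks.** By (b), the set on which a given estimator is $\sqrt n$-consistent lies in $S$ up to a null set, so (a) applies there. By (c), no estimator has a better limiting concentration than the posterior median on a subset of $S$ of positive prior probability.

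**Lemma 3.2.** *In either model, every log-concave prior $\mu$ satisfies (2.2).*

**Proof.** Fix a bounded $f$ and the observations, and put

$$\ell(\theta,t)=\sum_{i=1}^n\theta(X_i)-n\log\int e^{\theta+tf}\,d\nu .$$

In model (1.1), restrict $\theta$ to the Borel linear subspace on which the series $\theta(X_i)$ converge. By Fubini's theorem it has $\mu$-measure one for almost every sample.

By Hölder's inequality, $\ell$ is jointly concave. By (1.3) and inner regularity, $m(t,r)=\mu\{\theta:\ell(\theta,t)\ge r\}$ is log-concave on $\mathbb R^2$. Marginals of log-concave functions are log-concave [Prékopa (1973)], so

$$\Phi(t)=\int e^{\ell(\theta,t)}\mu(d\theta)=\int e^rm(t,r)\,dr$$

is log-concave. Now $\Phi(t)/\Phi(0)=E_n[(Pe^{tf})^{-n}]$, and hence

$$0\ge(\log\Phi)''(0)=n^2\operatorname{Var}_n(Pf)-nE_n\big[Pf^2-(Pf)^2\big].\qquad\square$$

In finite dimensions, Lemma 3.2 also follows from the inequality of Brascamp and Lieb (1976).

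**Lemma 3.3.** *In either model, let the prior be log-concave with bounded support, and let $\psi\in\mathscr D$. Then (2.9), and hence (2.10), holds for almost every $\theta$.*

**Proof.** Write $P=P_\theta$. In model (1.1), $u_n$ is a function $U$ of $\sum_iX_i$, whose coordinates are independent normal variables with variance $n$. Bayes' formula gives $\partial_jU=\operatorname{Cov}_n(\psi,\theta_j)$. Applied to linear $f$, (2.2) gives $\operatorname{Var}_n\langle\eta,\theta\rangle\le\|\eta\|^2/n$ for $\eta\in\Theta$. Therefore $\sum_j(\partial_jU)^2\le n^{-1}\operatorname{Var}_n\psi$. By (2.7), the Gaussian Poincaré inequality and bounded convergence,

$$Pg_n^2\le nE_P(u_n-E_Pu_n)^2\le E_P[n\operatorname{Var}_n\psi]\to V(P). \tag{3.2}$$

In model (1.2), the densities in the support of the prior are uniformly bounded above and away from zero. By (2.1), the predictive density $\bar p_n$ converges uniformly to $p_\theta$ a.s. So $R_n=\sup_xp_\theta(x)/\bar p_n(x)$ is bounded and tends to one. By (2.8), Jensen's inequality and (2.5),

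$$Pg_{n+1}^2\le E_P[PD_n^2]\le E_P\big[R_n(n+1)\operatorname{Var}_n\psi\big]\to V(P).\qquad\square$$

**Proof of Theorem 3.1.** By conditioning each $\mu_i$ on balls, we may assume that the $\mu_i$ in (3.1) have bounded supports. Up to a null set, $S$ is then a countable disjoint union of Lipschitz sets $A$, on each of which $\Pi$ is absolutely continuous with respect to some $\mu=\mu_i$. Fix such a pair $A,\mu$.

The posteriors under $\Pi$ and $\mu$ merge in total variation, $P_\theta$-a.s., for $\Pi$-almost every $\theta\in A$. To see this, let $\lambda=(\Pi+\mu)/2$, with posterior $\lambda_n$, and let $a=d\Pi/d\lambda$. Then $d\Pi_n/d\lambda_n=a/\int a\,d\lambda_n$. By (2.1), $\Pi_n$ merges with $\lambda_n$ for almost every $\theta$ with $a(\theta)>0$. The same argument applies to $\mu$, and both densities are positive at $\Pi$-almost every point of $A$.

Let $\theta^1,\theta^2,\dots$ be Hellinger dense in $A$, and put

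$$\psi^*(P)=\inf_i\{\psi(\theta^i)+L\,h(P,P_{\theta^i})\},$$

where $L$ is the Lipschitz constant on $A$. Then $\psi^*=\psi$ on $A$. Under $\mu$ we have $\psi^*\in\mathscr D$, by Lemmas 3.2 and 2.2. So its posterior mean $u_n$ under $\mu$ satisfies Theorem 2.3(b) and, by Lemma 3.3, (2.10).

By (2.1), the posterior probability of $A$ tends to one at almost every $\theta\in A$. Hence the law of $\sqrt n(\psi-u_n)$ under $\Pi_n$ has the limit given in Theorem 2.3(b), in the same sense. In particular $\sqrt n(\hat\psi_n-u_n)\to0$ a.s. This proves (a).

For (b), let

$$A_k=\Big\{\theta:\ P_\theta\big[\sqrt n\,|T_n-\psi(\theta)|\le k\big]\ge\tfrac12+\tfrac1k\ \text{ for all }n\ge k\Big\}.$$

Every $\theta$ at which the inequality in (b) fails belongs to some $A_k$. Let $\theta,\theta'\in A_k$ have Hellinger distance $\delta\in(0,k^{-3/2}]$, and take $n=\lfloor(k\delta)^{-2}\rfloor\ge k$. The probabilities of any event under $P_\theta^n$ and $P_{\theta'}^n$ differ by at most $\sqrt n\,\delta\le1/k$. So the two events in the definition of $A_k$ intersect, and

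$$|\psi(\theta)-\psi(\theta')|\le2k/\sqrt n\le3k^2\delta .$$

By separability, $A_k$ is a countable union of Lipschitz sets. The maximality of $S$ gives $\Pi(A_k\setminus S)=0$.

For (c), let $B\subseteq S$ be Borel, and let $I_n=\{\beta:\sqrt n\,|T_n-\psi(\beta)|\le c\}$. Then

$$\int_BP_\theta[\theta\in I_n]\,\Pi(d\theta)=E\,\Pi_n(B\cap I_n)\le E\big[1_B(\theta)\Pi_n(I_n)\big]+E\big[1_{B^c}(\theta)\Pi_n(B)\big].$$

The last term tends to zero by (2.1). Among intervals of a given length, a normal law gives the largest mass to the centered one. So by (a), the upper limit of the right side is at most $\int_BN(0,V(\theta))[-c,c]\,\Pi(d\theta)$. Apply Fatou's lemma on the left. Since $B$ is arbitrary, (c) follows for rational $c$, and then for all $c$ by monotonicity. $\square$

**Corollary 3.4.** *In the setting of Theorem 3.1, let $q_n(\alpha)$ be a posterior $\alpha$-quantile of $\psi$. For almost every $\theta\in S$ with $V(\theta)>0$, and all $0<\alpha<\alpha'<1$,*

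$$\lim_nP_\theta\big[q_n(\alpha)\le\psi(\theta)\le q_n(\alpha')\big]=\alpha'-\alpha .$$

**Proof.** By (1.5), $\sqrt n(q_n(\alpha)-\hat\psi_n)$ tends to the $\alpha$-quantile of $N(0,V(\theta))$. By (1.4), $\sqrt n(\psi(\theta)-\hat\psi_n)$ converges in law to this distribution. $\square$

We next show that $V$ is the usual information bound when $\psi$ is differentiable. For a log-concave prior, let $\Theta_\Pi$ be the closed linear span of the differences of points in its support. The proof uses (1.3) directly and needs no information about translates of $\Pi$.

**Proposition 3.5.** *In either model, let $\Pi$ be log-concave and let $\psi$ be continuously Fréchet differentiable on $\Theta$. For almost every $\theta\in S$,*

$$\psi'(\theta)\eta=P_\theta(g_\theta\,\eta)\quad\text{for all }\eta\in\Theta_\Pi . \tag{3.3}$$

*In model (1.1), if $\Theta_\Pi=\Theta$, then $V(\theta)=\|\psi'(\theta)\|^2$ for almost every $\theta\in S$.*

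**Proof.** Put $v_\theta(\eta)=\psi'(\theta)\eta-P_\theta(g_\theta\eta)$, and suppose that (3.3) fails with positive probability. Let $\beta^1,\beta^2,\dots$ be dense in the support of $\Pi$. For some $i$ and $c>0$, the inequalities $|v_\theta(\beta^i-\theta)|\ge2c$ and $\|v_\theta\|\le1/c$ hold on a set of positive probability. We may take this set inside one of the sets $A$ from the proof of Theorem 3.1.

By Egorov's theorem, it contains a compact set $K$ of positive probability on which (2.10) holds uniformly. Let $K'$ be a compact set of positive probability within distance $c^2$ of $\beta^i$. Then

$$|v_\theta(\beta-\theta)|\ge c,\qquad\theta\in K,\ \beta\in K'. \tag{3.4}$$

As $r\downarrow0$, the set $(1-r)K+rK'$ has probability at least $\Pi(K)-o(1)$ by (1.3). It also lies in a neighborhood of $K$ whose probability tends to $\Pi(K)$. So it meets $K$ for all small $r$. Fix $0<\varepsilon<1$. For all large $n$ there are therefore $\theta_n\in K$ and $\eta_n\in K'-\theta_n$ such that

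$$\theta_n'=\theta_n+\varepsilon\eta_n/\sqrt n\in K .$$

The likelihood ratio of $\theta_n'$ to $\theta_n$ for one observation is

$$1+\varepsilon n^{-1/2}(\eta_n-P_{\theta_n}\eta_n)+O(\varepsilon^2/n)$$

in $L_2(P_{\theta_n})$, with a constant depending only on $K$ and $K'$. Expanding the product into orthogonal terms, the likelihood ratio for the sample is $\Lambda_n=1+\varepsilon\mathbb G_n\eta_n+O(\varepsilon^2)$ in $L_2(P_{\theta_n}^n)$. Now use (2.10) at both $\theta_n'$ and $\theta_n$, and recall that $V$ is bounded on $A$:

$$\begin{aligned}\sqrt n\,[\psi(\theta_n')-\psi(\theta_n)]&=E_{\theta_n}\big[\sqrt n(u_n-\psi(\theta_n))\Lambda_n\big]+o(1)\\&=\varepsilon P_{\theta_n}(g_{\theta_n}\eta_n)+O(\varepsilon^2)+o(1).\end{aligned}$$

By compactness of $K$, the left side is $\varepsilon\psi'(\theta_n)\eta_n+o(1)$. For small $\varepsilon$ this contradicts (3.4), and (3.3) is proved.

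In model (1.1), conditioning a function of $\sum_iX_i$ on $X_1$ multiplies the norm of its Hermite component of degree $k$ by $n^{-k/2}$. So the part of $g_n$ of degree at least two has squared norm at most $E_P(u_n-E_Pu_n)^2$, which tends to zero by (3.2). Thus $g_\theta$ is a linear function of the noise, and (3.3) determines it when $\Theta_\Pi=\Theta$. $\square$

**Corollary 3.6.** *In model (1.2), let $\Pi$ be any log-concave prior such that $\Theta_\Pi$ and the constants span a dense subspace of $L_2[0,1]^d$. Let $\psi(\theta)=\int F(p_\theta)$ with $F\in C^1(0,\infty)$. Then (1.4) and (1.5) hold for almost every $\theta$, with*

$$g_\theta=F'(p_\theta)-P_\theta F'(p_\theta).$$

*If $F$ is strictly convex, as for $\int p_\theta^2$ and $\int p_\theta\log p_\theta$, then quantile credible intervals have asymptotically exact coverage at almost every $\theta$.*

**Proof.** Every ball of $\Theta$ is a Lipschitz set, so $S=\Theta$. The derivative $\psi'(\theta)\eta$ is the covariance of $F'(p_\theta)$ and $\eta$ under $P_\theta$, so (3.3) identifies $g_\theta$. If $F$ is strictly convex, then $V(\theta)>0$ unless $\theta=0$. This point has prior probability zero, because a nondegenerate one-dimensional marginal of a log-concave measure has a density. $\square$

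## 4. Discrete time estimation

We now consider the regression model of Cox (1993) with Gaussian errors of known variance, which we take to be one:

$$Y_{ni}=\theta(i/n)+\varepsilon_i,\qquad1\le i\le n. \tag{4.1}$$

These experiments are not nested, so the martingale arguments do not apply to them directly. Let $\|\cdot\|_\gamma$ be the Hölder norm of order $\gamma$.

**Theorem 4.1.** *Let $\Pi$ be a prior on $L_2[0,1]$ satisfying (3.1). Suppose that, for some $\gamma\in(1/2,1]$,*

$$\int\|\theta\|_\gamma^p\,\Pi(d\theta)<\infty\quad\text{for all }p\ge1. \tag{4.2}$$

*Let $\psi$ be Borel, and let $S$ and $V$ be those of the white noise model. Then in model (4.1), for almost every $\theta\in S$, the posterior median satisfies*

$$\sqrt n\,\big(\hat\psi_n-\psi(\theta)\big)\Rightarrow N\big(0,V(\theta)\big),$$

*and (1.5) holds in probability, in total variation if $V(\theta)>0$. Theorem 3.1(b), Theorem 3.1(c) and Corollary 3.4 remain true.*

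**Remarks.** For a log-concave prior, (4.2) holds as soon as $\|\theta\|_\gamma<\infty$ a.s. [Borell (1974)]. This covers all the stochastic differential equation priors in Cox's paper.

**Proof of Theorem 4.1.** Let $P_{n,\beta}$ be the law of $Y=\beta+n^{-1/2}Z$, which is sufficient in model (1.1). Let $\beta^{(n)}$ be the step function equal to $\beta(i/n)$ on $((i-1)/n,i/n]$, and put $Q_{n,\beta}=P_{n,\beta^{(n)}}$. Under $Q_{n,\beta}$, the averages of $Y$ over these intervals are sufficient and have the law (4.1). So the regression posterior, viewed as a function of $Y$, is

$$\tilde\Pi_n(d\beta)\propto\Lambda_n(\beta)\,\Pi_n(d\beta),\qquad\Lambda_n(\beta)=\frac{dQ_{n,\beta}}{dP_{n,\beta}}(Y).$$

Put $a=(\gamma-1/2)/2$. Under $P_{n,\beta}$, $\log\Lambda_n(\beta)$ has law $N(-\delta^2/2,\delta^2)$, where

$$\delta=\sqrt n\,\|\beta^{(n)}-\beta\|_2\le\|\beta\|_\gamma\,n^{-2a}.$$

Let $B_n=\{\|\beta\|_\gamma\le n^a\}$ and $U_n=\int_{B_n}|\Lambda_n-1|\,d\Pi_n$. Under the white noise joint law, Jensen's inequality gives $EU_n^p=O(n^{-ap})$, which is summable for large $p$. Under their respective joint laws, $\Pi_n(B_n^c)$ and $\tilde\Pi_n(B_n^c)$ both have mean $\Pi(B_n^c)$, which is summable by (4.2).

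Hence, for almost every $\theta$, $U_n$ and $\Pi_n(B_n^c)$ tend to zero in $P_{n,\theta}$-probability, and $\tilde\Pi_n(B_n^c)$ tends to zero in $Q_{n,\theta}$-probability. The total variation distance between $P_{n,\theta}$ and $Q_{n,\theta}$ tends to zero, so all three limits hold under either law. It follows that the total variation distance between $\tilde\Pi_n$ and $\Pi_n$ tends to zero in probability.

Theorem 3.1(a) now gives the assertions about the posterior, its median and its quantiles. Finally, any estimator in (4.1) is a function of $Y$ whose laws under $P_{n,\theta}$ and $Q_{n,\theta}$ merge. This transfers (b) and (c). $\square$

## 5. Concluding remarks

Condition (3.1) cannot be dropped. Without it, the collapse found by Cox can occur at the parametric rate.

In model (1.1), let the coordinates of $\theta$ be independent, with $\theta_1\sim N(0,1)$. For $k\ge2$, let $\theta_k=2^{-k}$ with probability $1/k$, and $\theta_k=0$ otherwise. On the support of this prior put

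$$\psi(\theta)=\theta_1+\sum_{k\ge2}c_k\theta_k,\qquad c_k=(\log k)^{-1/4}.$$

Let $Y_k$ be the $k$th coordinate of the sample mean, and let $a_{nk}=\sqrt n\,2^{-k}$. Then

$$\rho_n=\sum_{k\ge2}c_k\,a_{nk}\,e^{-a_{nk}^2/8}\to0,$$

because the sum without the factors $c_k$ is bounded in $n$, each term tends to zero, and $c_k\to0$. The estimator

$$T_n=Y_1+\sum_{k\ge2}c_k2^{-k}1\{Y_k>2^{-k-1}\}$$

satisfies $\sqrt n\,E_\theta|T_n-\psi(\theta)-(Y_1-\theta_1)|\le\rho_n$. So $\sqrt n(T_n-\psi(\theta))\Rightarrow N(0,1)$ uniformly on the support.

Now let $\beta$ be a draw from the posterior. If $\theta_j=0$, the posterior probability that $\beta_j\ne0$ is at most the square root of the likelihood ratio, so its mean is at most $e^{-a_{nj}^2/8}$. Therefore

$$E_\theta\sum_{j\ge2}\sqrt n\,c_j(\beta_j-\theta_j)^+\le\rho_n .$$

For almost every $\theta$, there are infinitely many $k$ with $\theta_k\ne0$. For such $k$ take $n=\lceil4^k\log k\rceil$. The posterior log odds that $\beta_k\ne0$ are normal with mean $a_{nk}^2/2-\log(k-1)$ and variance $a_{nk}^2=\log k+o(1)$. They tend to $-\infty$ in probability. Along these sample sizes,

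$$\sqrt n\,\big(\psi(\beta)-\psi(\theta)\big)\le O_{P_\theta}(1)-(\log k)^{1/4}.$$

Hence every interval between two fixed posterior quantiles has coverage with lower limit zero, for almost every $\theta$. The existence of a good estimator is thus not enough to make the Bayesian interval valid almost everywhere.

The proof of Lemma 3.2 applies to any natural exponential family with a log-concave prior on the natural parameter. The Dirichlet process also satisfies (2.2). In these cases Theorem 2.3(a) and (b) hold for $\psi\in\mathscr D$, and only (2.9) needs checking to obtain the expansion at almost every parameter.

Several questions remain. We make no claim about coverage where $V(\theta)=0$ or outside $S$, and the convergence is not asserted to be uniform in $\theta$. A Gaussian prior with a continuous hyperprior on its scale need not satisfy (3.1). It would be useful to know whether Theorem 3.1 holds for such priors, and whether an approximate form of (2.2) suffices in regression with random design.

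## References

Alev, V. L. and Lau, L. C. (2020). Improved analysis of higher order random walks and applications. In *Proc. 52nd ACM Symposium on Theory of Computing* 1198–1211.

Bickel, P. J. and Kleijn, B. J. K. (2012). The semiparametric Bernstein–von Mises theorem. *Ann. Statist.* **40** 206–237.

Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: Sharp best order of convergence estimates. *Sankhyā Ser. A* **50** 381–393.

Borell, C. (1974). Convex measures on locally convex spaces. *Ark. Mat.* **12** 239–252.

Borovkov, A. A. and Utev, S. A. (1984). On an inequality and a related characterization of the normal distribution. *Theory Probab. Appl.* **28** 219–228.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Funct. Anal.* **22** 366–389.

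Brunel, V.-E. (2026). Bernstein–von Mises theorem for log-concave posteriors. arXiv:2602.10256.

Castillo, I. (2012). A semiparametric Bernstein–von Mises theorem for Gaussian process priors. *Probab. Theory Related Fields* **152** 53–99.

Castillo, I. and Nickl, R. (2013). Nonparametric Bernstein–von Mises theorems in Gaussian white noise. *Ann. Statist.* **41** 1999–2028.

Castillo, I. and Rousseau, J. (2015). A Bernstein–von Mises theorem for smooth functionals in semiparametric models. *Ann. Statist.* **43** 2353–2383.

Cheeger, J. (1999). Differentiability of Lipschitz functions on metric measure spaces. *Geom. Funct. Anal.* **9** 428–517.

Chen, L. H. Y., Goldstein, L. and Shao, Q.-M. (2011). *Normal Approximation by Stein's Method.* Springer, Heidelberg.

Chen, Y. and Eldan, R. (2022). Localization schemes: A framework for proving mixing bounds for Markov chains. In *Proc. 63rd IEEE Symposium on Foundations of Computer Science* 110–122.

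Cox, D. D. (1993). An analysis of Bayesian inference for nonparametric regression. *Ann. Statist.* **21** 903–923.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Ann. Statist.* **19** 633–667.

Doob, J. L. (1949). Application of the theory of martingales. In *Le Calcul des Probabilités et ses Applications* 23–27. CNRS, Paris.

Fortini, S. and Petrone, S. (2023). Prediction-based uncertainty quantification for exchangeable sequences. *Philos. Trans. Roy. Soc. A* **381** 20220142.

Freedman, D. (1999). On the Bernstein–von Mises theorem with infinite-dimensional parameters. *Ann. Statist.* **27** 1119–1140.

Kaufman, T. and Oppenheim, I. (2020). High order random walks: Beyond spectral gap. *Combinatorica* **40** 245–281.

Klartag, B. and Putterman, E. (2021). Spectral monotonicity under Gaussian convolution. arXiv:2107.09496.

Knapik, B. T., van der Vaart, A. W. and van Zanten, J. H. (2011). Bayesian inverse problems with Gaussian priors. *Ann. Statist.* **39** 2626–2657.

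Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* **113** 221–253.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* **34** 335–343.

Ritov, Y. and Bickel, P. J. (1990). Achieving information bounds in non and semiparametric models. *Ann. Statist.* **18** 925–938.

Rivoirard, V. and Rousseau, J. (2012). Bernstein–von Mises theorem for linear functionals of the density. *Ann. Statist.* **40** 1489–1523.

Rosa, P. (2026). Semiparametric Bernstein–von Mises theorems from Stein's method. arXiv:2609.37939.

van der Vaart, A. W. (1998). *Asymptotic Statistics.* Cambridge Univ. Press.
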